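# Lot-Sizing from Histograms under Arbitrary Demand Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A demand histogram records how often each value occurred, but not in which order. We study single-item lot-sizing with a setup cost, linear holding and backlogging costs, zero lead time and finitely many demand values. The input is a histogram of blocks of $k$ consecutive demands. An adversary may choose any demand sequence whose long-run block frequencies pass a chi-square test, with a positive threshold, against this histogram. We prove that a stationary $(s,S)$ policy whose levels depend only on the last $k-1$ demands minimizes the worst-case average cost among all deterministic history-dependent policies. A finite-horizon version also holds. For the exact block frequencies of any stationary ergodic process, the minimax cost decreases to the optimal cost of that process as $k$ grows. We then bound the price of unknown dependence. A single $(s,S)$ policy costs at most twice the optimal cost under i.i.d. demand on every sequence with the same limiting histogram. After the newsvendor cost is subtracted from the minimax cost, the sharp factor is $1.8175\ldots$. A randomized batch-ordering policy achieves the factor $3/2$ in expectation when demand does not depend on its random draw.

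## 1. Introduction

Klabjan, Simchi-Levi and Song (2013) proposed to control inventory directly from histograms, by protecting against all distributions accepted by a goodness-of-fit test. One of their aims was to allow correlated demand. Their model does so by taking as input a set of conditional distributions for every demand history. The resulting $(s,S)$ levels may depend on the whole history, and their convergence results for correlated demand require the conditional histograms to converge for every history.

A manager usually has much less. From one demand record she can tabulate single demands, and perhaps pairs or triples of consecutive demands. All longer-range dependence is unknown. This raises three questions. What is the best policy given only these tables? Does it approach the true optimum when longer blocks are tabulated? And how much does it cost to know nothing about dependence?

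We answer these questions for the backlogging model with zero lead time and a finite set of demand values. The adversary is constrained only by the frequencies of blocks of length $k$. This constraint links different periods and histories, so the ambiguity set is not rectangular and the usual robust optimality equation does not apply.

Our first contribution is structural. If the set of allowed histograms is compact and convex and has a member with no empty cell, then an $(s,S)$ policy that remembers only $k-1$ demands is minimax optimal among all deterministic policies (Theorems 3.1 and 3.2). For an ordinary histogram and the average-cost criterion, the optimal policy is therefore described by two numbers. Demand may be arbitrarily dependent, yet no forecasting rule improves the worst case. With integer demands, the two numbers can be computed by second-order cone programming (Theorem 4.1).

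Our second contribution is that block histograms lose nothing in the limit. For every stationary ergodic demand process, the minimax costs decrease with $k$ to the optimal cost of a decision maker who knows the process (Theorem 4.2). For fixed $k$, the minimax cost is attained asymptotically from a single record, with no mixing assumption (Corollary 4.1).

Our third contribution is a universal bound on the price of dependence. Fix a demand distribution and stationary linear holding and backlogging costs. Let $c^*$ be the optimal average cost under i.i.d. demand, $W\le c^*$ the newsvendor cost, and $v$ the minimax cost over all sequences having this distribution as their limiting histogram. Theorem 5.1 shows that

$$v\le 2c^*\qquad\text{and}\qquad v\le W+\frac{2}{\gamma}\,c^*,$$

where $\gamma=1.1004\ldots$ solves $e^\gamma+(2-\gamma)e^{\gamma-1}=4$. The constant $2/\gamma=1.8175\ldots$ cannot be reduced. One random draw at the start lowers the factor $2$ to $3/2$ for demand that is independent of the draw (Theorem 5.2). The latter result also shows that the best $(r,nQ)$ policy is within a factor $3/2$ of optimal in the classical i.i.d. model with zero lead time.

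Section 2 formulates the model, and Section 3 derives the optimal policies. Section 4 treats computation and convergence for chi-square sets. Section 5 compares the model with independent demand, and Section 6 lists what remains open. We first discuss related work.

### 1.1 Literature Review

Scarf (1960) introduced $K$-convexity, and Sethi and Cheng (1997) extended $(s,S)$ optimality to Markov-modulated demand with a known law. Minimax versions were proved by Notzon (1970), Ahmed et al. (2007) and Klabjan et al. (2013). We use their observation that maximization preserves $K$-convexity. These models are rectangular in the sense of Iyengar (2005). Without rectangularity, even base-stock optimality can fail (Xin and Goldberg 2021).

The closest work on dependence is Xin and Goldberg (2022). They solve a robust model with martingale demand and no setup cost, and their Question 1 asks for a theory of how the assumed dependence affects the optimal policy and cost. Leng et al. (2026) extend the martingale model to systems with automatic recovery. Our results address that question for dependence specified by block frequencies. The term *price of correlations* is due to Agrawal et al. (2012), who study decisions made before the uncertainty is observed.

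Other guarantees under dependence use different information or benchmarks. Levi and Shi (2013) give a 3-approximation for lot-sizing when the law of the demand process is known. Xie et al. (2024) use independent demand trajectories to compete with the best policy in a prescribed class.

The uniform inventory position of $(r,nQ)$ policies is classical (Hadley and Whitin 1963), and Zheng and Chen (1992) compare these policies with $(s,S)$ policies numerically. Gallego (1998) gives distribution-free bounds within the $(Q,r)$ class, and Hu (2026) proves a $\sqrt2$ guarantee for echelon $(R,nQ)$ policies in two-stage serial systems. We are not aware of an earlier bound like Theorem 5.2 for general demand sizes.

Several of our tools come from elsewhere. Pricing marginal constraints and then solving a pathwise control problem is the duality of model-independent finance (Beiglböck et al. 2013). Our adversary is built in the spirit of Blackwell (1956), and the stopping game in Section 3 resembles the energy games of Bouyer et al. (2008). Judging a rule on individual sequences through their block frequencies follows universal prediction (Feder et al. 1992). The renewal and level-set view of $c^*$ is standard; see Zheng and Federgruen (1991).

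## 2. Formulation of Lot-Sizing with Unknown Dependence

Demands belong to a finite set $\mathcal D\subset[0,\infty)$ with largest element $\bar d>0$. As in the optimality equation of Klabjan et al. (2013), each bin is represented by one value.

In period $t$ the decision maker raises the net inventory from $x_t$ to $y_t\ge x_t$. Demand $d_t$ then occurs, and $x_{t+1}=y_t-d_t$. A *policy* chooses $y_t$ as an arbitrary function of $d_1,\dots,d_{t-1}$. Policies are deterministic except in Section 5.2, and $x_1=0$ unless stated otherwise. For $K\ge0$ and $h,b>0$, the cost is

$$C_T^\pi(\mathbf d)=\sum_{t=1}^T\big[K\,\mathbb I(y_t>x_t)+\ell(y_t-d_t)\big],\qquad \ell(z)=hz^++bz^-.$$

Fix $k\ge1$. The *window* in period $t$ is $w_t=(d_{t-k+1},\dots,d_{t-1})$, with the convention $d_t=\bar d$ for $t\le0$. The *block* is $(w_t,d_t)\in\mathcal D^k$. We write $w\oplus d$ for the window that follows $w$ after demand $d$. A *window $(s,S)$ policy* orders up to $S_t(w_t)$ if $x_t<s_t(w_t)$, and otherwise does not order. It is *stationary* if these functions do not depend on $t$.

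Let $H_T(\mathbf d)$ be the vector of relative frequencies of the first $T$ blocks. Let $\mathcal H_k$ be the polytope of distributions on $\mathcal D^k$ whose first $k-1$ and last $k-1$ coordinates have the same law. Counting blocks cyclically gives a member of $\mathcal H_k$, so $\operatorname{dist}(H_T,\mathcal H_k)\to0$ uniformly in $\mathbf d$. Conversely, each member of $\mathcal H_k$ is the block law of a stationary Markov chain of order $k-1$. Distances and unmarked norms are Euclidean.

Let $\mathcal P\subseteq\mathcal H_k$ be nonempty, compact and convex. A sequence is *admissible* if $\operatorname{dist}(H_T(\mathbf d),\mathcal P)\to0$. The robust problem is

$$v(\mathcal P)=\inf_\pi v^\pi(\mathcal P),\qquad v^\pi(\mathcal P)=\sup_{\mathbf d\text{ admissible}}\ \limsup_{T\to\infty}\frac{C_T^\pi(\mathbf d)}T. \tag{1}$$

We call $\mathcal P$ *regular* if it contains a strictly positive vector. Its support function is $\sigma(\varphi)=\max_{H\in\mathcal P}\varphi\cdot H$.

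We use the following form of the minimax theorem (Sion 1958). If $F$ is continuous, concave in its first argument on a compact convex set, and convex in its second argument on a convex set, then $\max\inf F=\inf\max F$.

## 3. Properties of Minimax Policies

A function $G:\mathbb R\to(-\infty,\infty]$ is *$K$-convex* if

$$G((1-\lambda)x+\lambda y)\le(1-\lambda)G(x)+\lambda(G(y)+K)\qquad(x<y,\ 0<\lambda<1).$$

Translations, pointwise suprema and the addition of convex functions preserve this property. Define

$$(\mathcal OG)(x)=\inf_{y\ge x}\{K\,\mathbb I(y>x)+G(y)\}.$$

We need Scarf's argument for extended-valued functions.

**Lemma 3.1.** *Let $G$ be lower semicontinuous, $K$-convex and finite somewhere, with $G(y)\to\infty$ as $|y|\to\infty$. Let $S$ minimize $G$, and let $s=\min\{y:G(y)\le G(S)+K\}$. Then the $(s,S)$ rule attains $\mathcal OG$. Moreover, $\mathcal OG$ is lower semicontinuous, $K$-convex and bounded below.*

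*Proof.* See the Supplement. □

We begin with a finite horizon and one histogram per period, where the main idea is easiest to see. In this version $x_1$ is any fixed number, and each period may have its own finite demand set. The term $\ell(y-d)$ may be replaced by any real function $f_t(y,d)$ that is convex in $y$ and tends to infinity as $|y|\to\infty$.

For a law $\mathbb Q$ on demand paths, let $\mathbf H(\mathbb Q)$ list the laws of its $T$ blocks. These lists form a polytope $\mathcal M$.

**Theorem 3.1.** *Let $\mathcal P\subseteq\mathcal M$ be compact and convex, and suppose it contains $\mathbf H(\mathbb Q^\circ)$ for some $\mathbb Q^\circ$ of full support. Then a window $(s,S)$ policy attains*

$$\inf_\pi\ \max_{\mathbb Q:\,\mathbf H(\mathbb Q)\in\mathcal P}E_{\mathbb Q}\,C_T^\pi .$$

*In particular, for $k=1$ the levels do not depend on past demands.*

*Proof.* The infimum of $\sigma(\varphi)-\varphi\cdot\mathbf H$ over $\varphi=(\varphi_1,\dots,\varphi_T)$ is zero for $\mathbf H\in\mathcal P$ and $-\infty$ otherwise. By the minimax theorem, the worst-case cost of a fixed policy $\pi$ is

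$$\inf_\varphi\Big\{\sigma(\varphi)+\max_{\mathbf d}\Big[C_T^\pi(\mathbf d)-\sum_t\varphi_t(w_t,d_t)\Big]\Big\}. \tag{2}$$

The infima over $\pi$ and $\varphi$ commute. For fixed $\varphi$, the minimization over $\pi$ is solved by $V_{T+1}=0$ and

$$G_t(y,w)=\max_d\{f_t(y,d)-\varphi_t(w,d)+V_{t+1}(y-d,w\oplus d)\},\qquad V_t(\cdot,w)=\mathcal OG_t(\cdot,w).$$

By induction and Lemma 3.1, a window $(s,S)$ policy attains this minimum.

It remains to show that the Lipschitz function $\Phi(\varphi)=\sigma(\varphi)+V_1(x_1,w_1)$ attains its infimum. It is unchanged when a vector orthogonal to $\mathcal M-\mathcal M$ is added to $\varphi$, so we may restrict $\varphi$ to the span of $\mathcal M-\mathcal M$. Costs are bounded below, and $\mathbf H(\mathbb Q^\circ)$ lies in the relative interior of $\mathcal M$. Hence, for some $\delta>0$,

$$\Phi(\varphi)\ge\text{const}+\varphi\cdot\mathbf H(\mathbb Q^\circ)-\min_{\mathbf H\in\mathcal M}\varphi\cdot\mathbf H\ge\text{const}+\delta\|\varphi\|.$$

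Thus a minimizer exists. □

The minimizing $\varphi$, and hence the levels, may depend on $x_1$.

We now return to problem (1). Put

$$\bar y=\bar d+2K/h,\qquad I=[-K/b,\ \bar y].$$

A policy is *confined* if it starts from zero inventory and always has $y_t\in I$. Let $A$ be an upper bound on the one-period cost of confined policies.

**Lemma 3.2.** *For every policy and every initial inventory, there is a confined policy whose cost is at most $K$ larger, simultaneously for all demand sequences and all horizons.*

*Proof.* See the Supplement. □

**Theorem 3.2.** *Let $\mathcal P\subseteq\mathcal H_k$ be nonempty, compact and convex.*

*(a) For every $\varepsilon>0$, there are a stationary window $(s,S)$ policy $\pi$ with levels in $I$, a vector $\varphi$ with $\sigma(\varphi)\le v(\mathcal P)+\varepsilon$, and a constant $\beta$ such that*

$$C_T^\pi(\mathbf d)\le\sum_{t=1}^T\varphi(w_t,d_t)+\beta\qquad\text{for all }T\text{ and }\mathbf d. \tag{3}$$

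*If $\mathcal P$ is regular, this holds with $\varepsilon=0$, and $\pi$ is optimal for (1).*

*(b) For every policy, some admissible sequence satisfies $\liminf_T C_T/T\ge v(\mathcal P)$.*

*Proof.* Define the net cost and its minimax value by

$$\tilde C_T^\pi=C_T^\pi-\sum_{t\le T}\varphi(w_t,d_t),\qquad \Gamma_T(\varphi)=\inf_{\pi\text{ confined}}\max_{\mathbf d}\tilde C_T^\pi.$$

Let $\beta=K+2k\|\varphi\|_\infty$.

*Step 1: the long-run net cost.* Changing the initial window affects at most $k-1$ of the terms $\varphi(w_t,d_t)$. Lemma 3.2 therefore gives a *restart property*: after any history of any policy, there is a confined $\pi'$ such that the net cost of the next $t$ periods is at least $\tilde C_t^{\pi'}-\beta$, for all $t$ and all continuations.

It follows that $\Gamma_{T+T'}\ge\Gamma_T+\Gamma_{T'}-\beta$. By Fekete's lemma, $g(\varphi)=\lim_T\Gamma_T(\varphi)/T$ exists, and it is finite because one-period costs are bounded. The functions $\Gamma_T/T$ are 1-Lipschitz, so the convergence is uniform on bounded sets. Costs are nonnegative, and averaging over a stationary process with block law $H$ gives

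$$g(\varphi)\ge-\varphi\cdot H\qquad(H\in\mathcal H_k). \tag{4}$$

Hence $\bar v=\inf_\varphi\{\sigma(\varphi)+g(\varphi)\}$ is nonnegative. We shall show that $\bar v=v(\mathcal P)$.

*Step 2: a stationary policy.* Fix $\varphi$. Adding a constant to all its coordinates leaves $\sigma+g$ unchanged, so assume $g(\varphi)=0$. Starting from $V^0=0$, define

$$G^n(y,w)=\max_d\{\ell(y-d)-\varphi(w,d)+V^n(y-d,w\oplus d)\}\qquad(y\in I),$$

$$V^{n+1}(\cdot,w)=\max\{0,\ \mathcal OG^n(\cdot,w)\},$$

with $G^n=\infty$ for $y\notin I$. These functions increase with $n$. By Lemma 3.1, they are lower semicontinuous and $K$-convex in their first argument. The recursion describes a game that the adversary may stop at any time, so

$$V^n(0,w_1)=\inf_{\pi\text{ confined}}\ \max_{\mathbf d}\ \max_{0\le t\le n}\tilde C_t^\pi.$$

Suppose that $V^n(0,w_1)=\beta+\delta$ with $\delta>0$. By the restart property, after any history the adversary can force net cost at least $\delta$ in a stretch of between $1$ and $n$ periods. Repeating this gives $\Gamma_T\ge\delta\lfloor T/n\rfloor-n\|\varphi\|_\infty$, which contradicts $g=0$. Thus $V^n(0,w_1)\le\beta$ for all $n$.

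Let $V=\sup_nV^n$ and $G=\sup_nG^n$. Increasing limits commute with finite maxima, and with minima of lower semicontinuous functions over a compact set. Therefore $V$ and $G$ satisfy the same two equations.

Each $G(\cdot,w)$ is lower semicontinuous and $K$-convex. If it is finite somewhere, take $s(w),S(w)\in I$ from Lemma 3.1. Otherwise choose arbitrary levels $s(w)\le S(w)$ in $I$. Under the resulting policy, whenever $V(x_t,w_t)$ is finite,

$$K\,\mathbb I(y_t>x_t)+\ell(y_t-d_t)-\varphi(w_t,d_t)+V(x_{t+1},w_{t+1})\le V(x_t,w_t).$$

Since $V(0,w_1)\le\beta$, all visited states have finite value. Summing and using $V\ge0$ proves (3). On an admissible sequence, (3) bounds the upper average cost by $\sigma(\varphi)$. Hence $v(\mathcal P)\le\bar v$.

*Step 3: an admissible adversary.* By Lemma 3.2 it suffices to consider a confined policy. For each integer $j\ge1$, use the uniform convergence in Step 1 to choose $m_j$ such that

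$$\frac{\Gamma_{m_j}(\varphi)-K-2kj}{m_j}\ge g(\varphi)-\frac1j\qquad(\|\varphi\|\le j).$$

Fix a history, and let $C$ and $H$ be the average cost and the block histogram of the next $m_j$ periods. The restart property gives

$$\max_{\mathbf d}\{C-\varphi\cdot H\}+\sigma(\varphi)\ge\bar v-1/j\qquad(\|\varphi\|\le j).$$

For any vector $H'$, we have $\min_{\|\varphi\|\le j}\{\sigma(\varphi)-\varphi\cdot H'\}=-j\operatorname{dist}(H',\mathcal P)$. The minimax theorem therefore supplies a law for these $m_j$ demands under which

$$EC\ge\bar v-1/j+j\operatorname{dist}(EH,\mathcal P).$$

As $C\le A$ and $\bar v\ge0$, this implies

$$EC\ge\bar v-1/j,\qquad \operatorname{dist}(EH,\mathcal P)\le(A+1)/j. \tag{5}$$

Concatenate such episodes, each drawn conditionally on the past. In episode $e$ use an index $j(e)$ that tends to infinity so slowly that $m_{j(e)}=O(e^{1/3})$. Center the total cost and the block counts of each episode by their conditional means. The results are martingale differences of size $O(e^{1/3})$. Since $\sum_e e^{2/3}/e^2<\infty$, their partial sums are $o(e)$ almost surely.

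The first $e$ episodes contain at least $e$ periods, and an unfinished episode is negligible. By (5) and the convexity of $\mathcal P$, almost every realization is admissible and has $\liminf C_T/T\ge\bar v$. This proves $v(\mathcal P)=\bar v$, part (b), and the first assertion of (a).

*Step 4: attainment.* Suppose that $\xi\cdot H=\alpha$ for all $H\in\mathcal H_k$. Adding $\xi$ to $\varphi$ raises $\sigma$ by $\alpha$ and lowers $g$ by $\alpha$. We may thus restrict $\varphi$ to the span of $\mathcal H_k-\mathcal H_k$. A strictly positive $H^\circ\in\mathcal P$ lies in the relative interior of $\mathcal H_k$, so (4) gives

$$\sigma(\varphi)+g(\varphi)\ge\varphi\cdot H^\circ-\min_{H\in\mathcal H_k}\varphi\cdot H\ge\delta\|\varphi\|$$

for some $\delta>0$. The infimum defining $\bar v$ is therefore attained. Apply Step 2 to a minimizer. □

Inequality (3) holds for every sequence, admissible or not. It bounds the cost by a linear function of the realized histogram even when future demand fails the test.

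## 4. Robust Models Based on Block Chi-Square Tests

Given a record of $n$ demands, count its blocks cyclically, and let $\hat H\in\mathcal H_k$ be their relative frequencies. For $\chi^2>0$, define

$$\mathcal P=\Big\{H\in\mathcal H_k:\ n\sum_{B\in\mathcal D^k}\frac{(\hat H_B-H_B)^2}{H_B}\le\chi^2\Big\}, \tag{6}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. This set is compact and convex. It is regular, because it contains the mixture of $\hat H$ with a sufficiently small amount of the uniform distribution. We treat $\chi^2$ as a tolerance and do not attach a significance level to it under dependence.

### 4.1 Computation of the Two Levels

Let $k=1$ and $\mathcal D=\{0,\dots,M\}$. For a positive integer $q$, write $[i]_q=i$ if $i<q$ and $[i]_q=0$ otherwise. Consider the convex program

$$\begin{aligned}
\min_{S,\varphi,p}\quad&\sigma(\varphi)\\
\text{s.t.}\quad&\ell(S-j-d)+K\,\mathbb I(j+d\ge q)+p_{[j+d]_q}-p_j\le\varphi(d)\qquad(0\le j<q,\ d\in\mathcal D).
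\end{aligned} \tag{7}$$

**Theorem 4.1.** *If $\mathcal P$ is regular, then $v(\mathcal P)$ is the smallest value of (7) over $1\le q\le M+1+2K/h+K/b$. An optimal solution gives an optimal policy with $s=S-q+1$.*

*Proof.* Take a feasible solution and use $s=S-q+1$. After the first order, $y_t$ always has the form $S-j$ with $0\le j<q$. Charge each later setup to the preceding demand. The constraints then telescope along the path. Before the first order, only a bounded number of periods have positive demand, and a period with zero demand costs at most $\ell(s)\le\varphi(0)$. Thus (3) holds for some $\beta$, and the policy guarantees $\sigma(\varphi)$.

Conversely, take the optimal policy and the vector $\varphi$ of Theorem 3.2. The number $q=\lfloor S-s\rfloor+1$ is in the stated range. Form the graph with arcs $j\to[j+d]_q$ of weight $\ell(S-j-d)+K\,\mathbb I(j+d\ge q)-\varphi(d)$. Every node is reached on some demand sequence, so (3) excludes cycles of positive weight. Let $p_j$ be the largest weight of a path starting at $j$. Then $(S,\varphi,p)$ is feasible. □

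For a single histogram, (7) is a linear program. For the set (6), Lagrangian duality, as used by Klabjan et al. (2013), gives

$$\sigma(\varphi)=\min_{\eta,\lambda,r}\Big\{\eta+\lambda\big(1+\tfrac{\chi^2}{n}\big)-2\sum_d\hat H_dr_d:\ \lambda\ge0,\ \eta\ge\varphi(d),\ r_d^2\le\lambda(\eta-\varphi(d))\ \ \forall d\Big\}.$$

Hence (7) is a second-order cone program with $O(qM)$ constraints. The number and sizes of these programs are polynomial in $M$, $K/h$ and $K/b$.

### 4.2 Summary of Convergence Results

Let $\mu$ be a stationary ergodic process on $\mathcal D$, with $k$-block law $\mu_k$. A decision maker who knows $\mu$ and uses the entire history has optimal cost

$$J(\mu)=\inf_\pi\limsup_{T\to\infty}E_\mu C_T^\pi/T.$$

**Theorem 4.2.** *For every stationary ergodic $\mu$, the values $v(\{\mu_k\})$ decrease to $J(\mu)$ as $k\to\infty$.*

**Corollary 4.1.** *Fix $k$. Construct (6) from the first $n$ observations of one realization of $\mu$, with $\chi_n^2>0$ and $\chi_n^2/n\to0$. Let $\pi_n$ be an optimal policy supplied by Theorem 3.2. Then $v^{\pi_n}(\{\mu_k\})\to v(\{\mu_k\})$ almost surely.*

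Almost every realization of $\mu$ is admissible for $\{\mu_k\}$. Taking first $n$ and then $k$ large therefore makes the true long-run cost of $\pi_n$ approach $J(\mu)$. The proofs are in Appendix A.

## 5. Comparison with Independent Demand

Let $k=1$ and $K>0$, and let $D$ have distribution $P$ with $ED>0$. Write $v=v(\{P\})$, and let $c^*$ be the value of $J$ for i.i.d. demand with law $P$. By Theorem 4.2, $c^*\le v$. Define

$$L(y)=E\ell(y-D),\qquad W=\min_yL(y),\qquad\psi(x)=E\min(D,x),\qquad\kappa=\frac{hb}{h+b}.$$

Let $y^*\ge0$ minimize $L$. When proving upper bounds, we divide all costs by $\kappa$ and so assume $\kappa=1$, that is, $1/h+1/b=1$.

Let $X_n$ be the sum of $n$ independent demands, with $X_0=0$, and put $U(t)=\sum_{n\ge0}\Pr(X_n<t)$. For $t>W$, let $\omega(t)$ be the length of the interval $\{y:L(y)<t\}$. Jensen's inequality gives $L(y)\ge\ell(y-ED)$, so $\omega(t)\le t$.

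**Lemma 5.1.** *With $\kappa=1$, we have $c^*>W$ and*

$$\sum_{n\ge0}E\psi\big((z-X_n)^+\big)=z^+, \tag{8}$$

$$\psi(x)\int_{z-x}^zU(t)\,dt\le xz\qquad(0<x\le z), \tag{9}$$

$$K\le\int_W^{c^*}U(\omega(t))\,dt\le\int_W^{c^*}U(t)\,dt. \tag{10}$$

*Proof.* For $z\ge0$, the $n$th term of (8) is $E[\min(X_{n+1},z)-\min(X_n,z)]$, and the sum telescopes. For $z<0$ both sides vanish.

Since $\psi$ is concave and nondecreasing with $\psi(0)=0$, we have $\psi(a)\ge\psi(x)\min(a,x)/x$. Also,

$$\sum_nE\min\big((z-X_n)^+,x\big)=\int_{z-x}^zU(t)\,dt.$$

Thus (8) implies (9).

Choose $c'>W$ with $\int_W^{c'}U(\omega(t))\,dt=K$. Restarting the walk $(X_n)$ at its first entrance shows that it visits an open interval of length $a$ at most $U(a)$ times in expectation. Hence, for every $y$,

$$E\sum_{n\ge0}\big(c'-L(y-X_n)\big)^+=\int_W^{c'}E\,\#\{n:L(y-X_n)<t\}\,dt\le K.$$

Consider any policy under i.i.d. demand. Apply this inequality conditionally in period 1 and in each period with an order. The result is

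$$E\sum_{t\le T}\big(c'-L(y_t)\big)\le K\big(1+E[\text{number of orders}]\big).$$

So $EC_T\ge c'T-K$ and $c^*\ge c'$, which proves (10). □

The sharp constants come from a comparison with uniform demand. Let $\psi_u$ be the function $\psi$ for the uniform distribution on $[0,u]$. It equals $x-x^2/(2u)$ for $x\le u$ and $u/2$ for $x\ge u$. The function $U$ for the uniform distribution on $[0,1]$ is

$$U_0(t)=e^t-(t-1)^+e^{t-1}\qquad(0<t\le2).$$

Let $\gamma=1.1004\ldots$ be the root in $(1,2)$ of $e^\gamma+(2-\gamma)e^{\gamma-1}=4$. Integration gives

$$\int_0^{\ln2}U_0(t)\,dt=1,\qquad\int_0^\gamma U_0(t)\,dt=2. \tag{11}$$

**Lemma 5.2.** *Let $\kappa=1$ and $\alpha,u>0$. If $K\psi\ge\alpha u\,\psi_u$ on $[0,\infty)$, then $\int_0^{c^*/u}U_0(t)\,dt\ge\alpha$.*

*Proof.* By (8), $\alpha u\sum_nE\psi_u((z-X_n)^+)\le Kz^+$ for all $z$. Let $(X'_i)$ be an independent walk from zero with uniform steps on $[0,u]$. Substitute $z=c^*-X'_i$, take expectations and sum over $i\ge0$. Identity (8) for the uniform walk yields

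$$\alpha u\sum_nE(c^*-X_n)^+\le K\sum_iE(c^*-X'_i)^+=Ku\int_0^{c^*/u}U_0(t)\,dt.$$

The sum on the left equals $\int_0^{c^*}U(t)\,dt$, which is at least $K$ by (10). □

### 5.1 Comparison for Deterministic Policies

**Theorem 5.1.** *For all $K,h,b>0$ and every $P$ with positive mean,*

$$v\le\min\Big\{2c^*,\ W+\frac2\gamma c^*\Big\}.$$

*The bound $2c^*$ is guaranteed by the levels $s=y^*-(c^*-W)/b$ and $S=y^*+(c^*-W)/h$. Over all instances,*

$$\sup\frac{v-W}{c^*}=\frac2\gamma=1.8175\ldots.$$

*Proof.* Normalize $\kappa=1$. For $x>0$, take $s=y^*-x/b$ and $S=y^*+x/h$, so that $S-s=x$. Then $y_t\in[s,S]$ in every period. Subadditivity of $\ell$ gives $\ell(y_t-d)\le\ell(y^*-d)+x$. Between consecutive orders, total demand exceeds $x$, so the quantities $\min(d_t,x)/x$ sum to at least one. Consequently, on every sequence,

$$C_T\le K+\sum_{t\le T}\Big[\ell(y^*-d_t)+x+K\frac{\min(d_t,x)}x\Big]. \tag{12}$$

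This policy therefore guarantees the average cost $W+x+K\psi(x)/x$.

First choose $x=c^*-W$. Inequality (10), together with (9) at $z=c^*$, gives $K\psi(x)/x\le c^*$. The guarantee is thus at most $2c^*$.

Next define $u$ by $2u=\inf_{x>0}\{x+K\psi(x)/x\}$. It is positive, since $\psi(x)/x\to\Pr(D>0)$ as $x\to0$. We have $K\psi(x)\ge x(2u-x)$ for $x\le u$, and by monotonicity $K\psi(x)\ge u^2$ for $x\ge u$. In other words, $K\psi\ge2u\,\psi_u$. Lemma 5.2 and (11) give $c^*\ge\gamma u$. Hence $v\le W+2u\le W+2c^*/\gamma$.

*Sharpness.* Drop the normalization. Take $b=1$ and $K=2/\lambda$ with $0<\lambda<1$. Demand is zero with probability $1-\lambda$, and otherwise uniform on $\{1/M,2/M,\dots,1\}$. Then $W\le L(0)\le\lambda$.

Apply Theorem 4.1 in units of $1/M$, and take an optimal $(q,S,\varphi)$. Put $\delta=(q-1)/M$. The constraints with $d=0$ give

$$\varphi(0)\ge\max\{\ell(S),\ell(S-\delta)\}\ge\kappa\delta.$$

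Summing the constraints around cycles gives three further inequalities:

- $\varphi(i/M)\ge0$ for every $i$, by repeating that demand;
- $\varphi(i/M)\ge K$ for $i\ge q$;
- $\varphi(i/M)+\varphi((q-i)/M)\ge K$ whenever $i$ and $q-i$ both lie in $\{1,\dots,M\}$.

For $q\le2M$ these add up to $\sum_{i=1}^M\varphi(i/M)\ge K(M-(q-1)/2)$. For larger $q$ the sum is nonnegative. Since $\kappa<1$,

$$v=P\cdot\varphi\ge(1-\lambda)\kappa\delta+(2-\delta)^+\ge2(1-\lambda)\kappa.$$

Under i.i.d. demand, use $S=0$ and $s=-\theta$. The cost of this policy does not depend on $h$. Let $Y_i$, $i\ge0$, be the partial sums of the nonzero demands. In a cycle, each level $-Y_i\ge-\theta$ is held for $1/\lambda$ periods on average, at expected cost at most $Y_i+\lambda$ per period. The renewal-reward theorem gives

$$c^*\le\lambda+\frac{K\lambda+E\sum_iY_i\,\mathbb I(Y_i\le\theta)}{E\sum_i\mathbb I(Y_i\le\theta)}.$$

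Represent the nonzero demands as uniform variables rounded up. By dominated convergence, the fraction tends as $M\to\infty$ to

$$\theta+\frac{K\lambda-\int_0^\theta U_0(t)\,dt}{U_0(\theta)}. \tag{13}$$

For $\theta=\gamma$ this equals $\gamma$. Letting $M\to\infty$, $\lambda\to0$ and $h\to\infty$ proves that the supremum is $2/\gamma$. □

### 5.2 Comparison for a Randomized Batch Policy

Fix $r\in\mathbb R$ and $Q>0$, and draw $\xi$ uniformly from $[0,Q)$. Let $\tilde y_t$ be the point of $[r,r+Q)$ congruent to $r+\xi-d_1-\dots-d_{t-1}$ modulo $Q$. This is an $(r,nQ)$ policy with a random starting position. We implement it from $x_1=0$ by setting $y_t=\max(\tilde y_t,x_t)$. As in the first part of the proof of Lemma 3.2, this adds at most $K$ to the cost.

Fix a demand sequence that does not depend on $\xi$. Each $\tilde y_t$ is uniform, and $d_t$ triggers an order with probability $\min(d_t,Q)/Q$. If the limiting histogram is $P$, the long-run expected average cost is therefore at most

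$$c(r,Q)=\frac{K\psi(Q)}Q+\frac1Q\int_r^{r+Q}L(y)\,dy.$$

**Theorem 5.2.** *Let $K,h,b>0$, let $P$ have positive mean, and put $c_B=\inf_{r,Q}c(r,Q)$. Then*

$$c_B\le\min\Big\{\frac32c^*,\ W+\frac{c^*}{\ln2}\Big\}.$$

*The first bound is guaranteed by $(r,r+Q)=\{y:L(y)<c^*\}$. Over all instances, $\sup(c_B-W)/c^*=1/\ln2$.*

*Proof.* Normalize $\kappa=1$ and take the stated interval, so that $Q=\omega(c^*)\le c^*$. The function $L$ is convex with slopes in $[-b,h]$. Thus $\omega$ is concave with slope at least one. Its inverse, extended by the constant $W$ near zero, is convex on $[0,Q]$ and has a nondecreasing derivative $\vartheta$ with values in $[0,1]$. Put

$$\Lambda=\int(c^*-L(y))^+dy=\int_W^{c^*}\omega(t)\,dt=\int_0^Qa\,\vartheta(a)\,da\le\frac{Q^2}2.$$

For $0\le a\le Q$, the monotonicity of $U$ and (9) give

$$\psi(Q)\int_a^QU(t)\,dt\le\frac{Q-a}Q\,\psi(Q)\int_a^{a+Q}U(t)\,dt\le Q^2-a^2=2\int_a^Qt\,dt.$$

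The function $\vartheta$ is, almost everywhere, a nonnegative mixture of indicators of intervals $[a,Q]$. Mixing the last inequality accordingly and using (10), we obtain

$$K\psi(Q)\le\psi(Q)\int_0^QU(a)\vartheta(a)\,da\le2\Lambda.$$

Therefore

$$c(r,Q)=c^*+\frac{K\psi(Q)-\Lambda}Q\le c^*+\frac Q2\le\frac32c^*.$$

For the second bound, let $Q$ be arbitrary and take $r=y^*-Q/b$. Subadditivity of $\ell$ gives $c(r,Q)\le W+Q/2+K\psi(Q)/Q$. Let $u=\inf_Q\{Q/2+K\psi(Q)/Q\}>0$. As in the previous proof, $K\psi\ge u\,\psi_u$. Lemma 5.2 and (11) give $u\le c^*/\ln2$.

For sharpness, use the example of Theorem 5.1 with $K=1/\lambda$. Formula (13) with $\theta=\ln2$ bounds $c^*$ by $\ln2$ in the limit. Counting holding and backlogging costs only in zero-demand periods, and using $\psi\ge\lambda\psi_1$, gives

$$c(r,Q)\ge(1-\lambda)\kappa\frac Q2+\frac{\psi_1(Q)}Q\ge(1-\lambda)\kappa.$$

The right side tends to one, and $W\to0$. □

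## 6. Conclusions and Extensions

In the model studied here, a histogram of blocks of length $k$ calls for an $(s,S)$ policy with a memory of $k-1$ demands. Longer blocks recover the optimal cost of any stationary ergodic process, and an ordinary histogram already guarantees twice the i.i.d. optimum.

The proofs of the upper bounds in Section 5 use only $0<ED<\infty$. The explicit policies there satisfy the same bounds on expected average cost for any nonnegative demand process whose marginals all equal $P$, even if $P$ is continuous or unbounded.

Three questions remain open. First, the supremum of $v/c^*$, without subtracting $W$, is determined only to lie between $1.8175\ldots$ and $2$. Second, our lower bound on $v$ lets the sequence depend on the deterministic policy, and we have not characterized the minimax randomized policy. The sharpness in Theorem 5.2 concerns only the batch policies defined there. Third, we give no efficient algorithm for $k\ge2$ or for the finite-horizon model.

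## A. Appendix: Convergence of the Block Models

*Proof of Theorem 4.2.* A sequence admissible for $\{\mu_{k+1}\}$ is admissible for $\{\mu_k\}$, so the values are nonincreasing. By the ergodic theorem, $\mu$-almost every sequence is admissible. Lemma 3.2 and Fatou's lemma for the bounded averages $C_T/T$ give $J(\mu)\le v(\{\mu_k\})$.

If mean demand is zero, the policy $y_t=\max(x_t,0)$ shows that all these values vanish. Assume that mean demand is positive, and fix $\varepsilon>0$.

*Episodes.* Choose a confined policy $\pi$ with $E_\mu C_m^\pi\le m(J(\mu)+\varepsilon)$ for all large $m$. An episode lasts $m$ periods and starts from any inventory $x\le\bar y$. It applies $\pi$ to the demands of the episode to obtain levels $\tilde y_i$, and it uses $y_i=\max(\tilde y_i,x_i)$. By induction,

$$y_i=\max(\tilde y_i,\ x-d_1-\dots-d_{i-1}).$$

Let $\tau$ count the indices $i\le m$ with $d_1+\dots+d_{i-1}<\bar y+K/b$. Then $y_i=\tilde y_i$ for $i>\tau$. Whatever $x$ is, the average cost of the episode is at most

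$$F(d_1,\dots,d_m)=\frac{C_m^\pi+A(\tau+1)}m.$$

Cumulative demand tends to infinity almost surely, so $E\tau/m\to0$. Fix $m$ with $EF\le J(\mu)+2\varepsilon$.

*Rounds.* The adversary could align unfavorable blocks with the episodes, so we let the policy choose their offset. For an integer $\nu\ge1$, put $R=(\nu+1)m$ and

$$Z(a)=\frac1\nu\sum_{i=0}^{\nu-1}F(d_{a+im+1},\dots,d_{a+im+m}).$$

Divide time into rounds of length $R$. In a round starting after time $a\ge R$, let $j(a)$ be the smallest minimizer of $Z(a-R+j)$ over $0\le j<m$. It depends only on past demands. Run $\nu$ consecutive episodes after time $a+j(a)$. In the other $m$ periods, and throughout the first round, use $y=\max(x,0)$. The average cost of the round is at most

$$\min\Big\{A,\ Z(a+j(a))+\frac A{\nu+1}\Big\}.$$

*Bad blocks are rare.* Call a string of length $3R$ *bad* if $Z(a+j(a))>EF+\varepsilon$ for some $a\in\{R,\dots,2R-1\}$, with positions counted within the string. Apply the ergodic theorem to the $m$-fold shift. For each residue $j$, the averages of $F$ along the positions $j+m\mathbb N$ converge almost surely to a limit $\alpha_j$. Ergodicity of $\mu$ gives $m^{-1}\sum_j\alpha_j=EF$, so $\min_j\alpha_j\le EF$.

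Each $\nu Z(a)$ with $a\le3R$ is a difference of two such partial sums, each with $O(\nu)$ terms. Hence, as $\nu\to\infty$,

$$\max_{0\le a\le3R}|Z(a)-\alpha_{a\bmod m}|\to0\quad\text{almost surely}.$$

The positions $a-R+j$ and $a+j$ have the same residue. It follows that $\mu_{3R}(\text{bad})\to0$.

*Conclusion.* Take any sequence admissible for $\{\mu_{3R}\}$. Apart from the first two rounds, each round with $Z(a+j(a))>EF+\varepsilon$ produces $R$ occurrences of bad strings, and different rounds produce different occurrences. The upper frequency of such rounds is therefore at most $\mu_{3R}(\text{bad})$. We obtain

$$v(\{\mu_{3R}\})\le J(\mu)+3\varepsilon+\frac A{\nu+1}+A\,\mu_{3R}(\text{bad}).$$

Let $\nu\to\infty$ and then $\varepsilon\to0$. □

*Proof of Corollary 4.1.* Write $\mathcal P_n$, $\hat H_n$ and $\sigma_n$ for the objects built from $n$ observations. Almost surely $\hat H_n\to\mu_k$. By the Cauchy–Schwarz inequality, every $H\in\mathcal P_n$ satisfies $\|H-\hat H_n\|_1^2\le\chi_n^2/n$. Thus $\sigma_n(\varphi)\to\varphi\cdot\mu_k$ for each fixed $\varphi$. Theorem 3.2(a), applied to $\{\mu_k\}$, then gives

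$$\limsup_nv(\mathcal P_n)\le v(\{\mu_k\}).$$

Let $\varphi_n$ be the vector in (3) for $\pi_n$. Since costs are nonnegative, $\varphi_n\cdot H\ge0$ on $\mathcal H_k$. For $\varepsilon>0$ and large $n$, the vector $(1+\varepsilon)\hat H_n-\mu_k$ belongs to $\varepsilon\mathcal H_k$. Hence

$$v(\{\mu_k\})\le v^{\pi_n}(\{\mu_k\})\le\varphi_n\cdot\mu_k\le(1+\varepsilon)\,\varphi_n\cdot\hat H_n\le(1+\varepsilon)\,v(\mathcal P_n).$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

## Supplement

*Proof of Lemma 3.1.* The points $S$ and $s$ exist because the sublevel sets of $G$ are compact. There are three cases for the initial inventory.

- If $x<s$, then $G(x)>G(S)+K$, so ordering up to $S$ is optimal.
- If $s\le x\le S$, then $K$-convexity between $s$ and $S$ gives $G(x)\le G(S)+K$.
- If $S<x<y$, then $K$-convexity between $S$ and $y$ gives $G(x)\le G(y)+K$.

In the last two cases it is optimal not to order. Thus $f=\mathcal OG$ equals $G(S)+K$ on $(-\infty,s)$ and $G$ on $[s,\infty)$. It is bounded below by $G(S)$, and it is lower semicontinuous because $G(s)\le G(S)+K$.

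To check $K$-convexity, let $z=(1-\lambda)x+\lambda y$ with $x<y$. Only the case $x<s$ needs proof. If $z\le S$, then

$$f(z)\le G(S)+K\le(1-\lambda)f(x)+\lambda(f(y)+K).$$

If $z>S$, write $z=(1-\lambda')S+\lambda'y$, where $\lambda'\le\lambda$. Since $G(S)\le G(y)+K$ and $G(S)\le f(x)$,

$$f(z)\le(1-\lambda')G(S)+\lambda'(G(y)+K)\le(1-\lambda)f(x)+\lambda(f(y)+K).\qquad\square$$

*Proof of Lemma 3.2.* We first impose the lower bound. Let $x_t,y_t$ belong to the given policy, and start a new policy from $x'_1=0$. Set $y'_t=\max(y_t,x'_t)$, unless this is less than $-K/b$, in which case set $y'_t=0$.

By induction, $y'_t\ge y_t$, and strict inequality implies $y'_t\le0$. Hence

$$\ell(y'_t-d_t)=\ell(y_t-d_t)-b(y'_t-y_t).$$

An order up to $y_t$ after period 1 coincides with an order of the given policy, because $x'_t\ge x_t$. An exceptional order up to zero saves at least $K$ in backlogging cost in the same period. The total cost therefore increases by at most $K$.

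We next impose the upper bound. Start from $x''_1=0$. Set $y''_t=y'_t$ if $y'_t\le\bar y$, and $y''_t=\max(x''_t,\bar d)$ otherwise. By induction, this policy is feasible and confined, and $y''_t\le y'_t$. Put $\Psi_t=K\,\mathbb I(x''_t<x'_t)$. We claim that the one-period costs $c''_t$ and $c'_t$ of the two policies satisfy

$$c''_t+\Psi_{t+1}-\Psi_t\le c'_t.$$

- If $y'_t\le\bar y$, the two levels agree and $\Psi_{t+1}=0$. An additional order can occur only when $\Psi_t=K$.
- If $y'_t>\bar y$ and $x''_t\ge\bar d$, the new policy does not order, has no backlog and holds less stock. The potential increases only if $x''_t=x'_t\le\bar y$, and then the other policy orders.
- If $y'_t>\bar y$ and $x''_t<\bar d$, the new order and the increase in potential total at most $2K$. The saving in holding cost is at least $h(\bar y-\bar d)=2K$.

Summing over $t$ and using $\Psi_1=0\le\Psi_{T+1}$ completes the proof. □
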